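\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{Partitioned Learning of Positive Bounded-Degree\\ Bayesian Networks without Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partitioned and hybrid algorithms for learning Bayesian networks discard most structures before they begin to search, and the standard guarantees that the true structure survives rest on some form of faithfulness. We give guarantees that allow arbitrary cancellations. They apply to discrete networks of bounded degree whose table entries and edge strengths are all bounded away from zero. From $O(\log p)$ samples on $p$ variables, we compute in polynomial time an undirected graph that, with high probability, gives the number of true edges across \emph{every} partition to within a constant factor. This yields a partitioned search that finds a DAG scoring at least as well as the true one in time $np^{O(w+1)}$, for sample size $n$ and unknown treewidth $w$. If the network also has subexponential growth, then \emph{every} true edge joins two nodes at bounded distance in the computed graph, which gives a bounded-degree candidate set with no false negatives. This distance bound can fail at every exponential growth rate. When only the in-degree is bounded, we show that the mutual information across each cut is within a constant factor of the number of nodes with a child across it.
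\end{abstract}

\textbf{Keywords:} Bayesian networks, structure learning, faithfulness, divide and conquer, sparse candidates

\section{Introduction}

Finding a best-scoring Bayesian network is NP-hard even with unlimited data \citep{chickering2004}, so algorithms for large networks first simplify the problem. Hybrid methods confine the search to a sparse set of candidate edges \citep{friedman1999,tsamardinos2006,nandy2018}. Partitioned methods divide the variables into weakly connected clusters \citep{gu2020}. The partitioned hybrid greedy search of \citet{huang2021} does both. Its authors point out that their savings depend on how well the partition fits the unknown structure, for which they have no guarantee. They also observe that hybrid methods can lose to unrestricted search when the candidate set omits true edges.

Both steps take the absence of dependence to indicate the absence of edges. This is the faithfulness assumption, whose finite-sample version fails on a large part of the parameter space \citep{uhler2013}. Exact score maximization needs much less: it is enough that the true structure be the unique simplest representation of the distribution, up to equivalence \citep{raskutti2018,ng2021}. Thus the steps taken for speed bring in an assumption that the score does not require.

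Earlier work has weakened this assumption for linear Gaussian models. \citet{loh2014} and \citet{ng2021} use the conditional independence graph (CIG) as the candidate set, which is valid when no edge is cancelled by the common children of its endpoints. Closest to our work, \citet{jahn2026} show that adjacent nodes are within distance $m$ in the CIG, provided that every subgraph with a unique root and at least $m$ edges has an uncancelled edge. Each of these conditions forbids some pattern of cancellation.

On the computational side, the partitioning guarantees of \citet{shah2024} and the dynamic programs of \citet{ordyniak2013} take a candidate graph as input. \citet{narasimhan2004} and \citet{chechetka2007} learn distributions of treewidth $w$ without one. However, they return a junction tree, which need not reveal a sparse DAG, and they use a number of samples exponential in $w$.

We place no condition on cancellations. We consider discrete networks of bounded degree in which all table entries are bounded below and every parent changes its child's table by a fixed amount. Both conditions concern one table at a time. For these networks, we accomplish the following:
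\begin{enumerate}
\item We estimate the sizes of all cuts of the true DAG simultaneously, up to a constant factor, in polynomial time from $O(\log p)$ samples (Lemma~\ref{lem:estimate} and Theorem~\ref{thm:cut}).
\item When the network has subexponential growth, as lattices do, we obtain a candidate graph of bounded degree that contains all true edges (Theorem~\ref{thm:edge}). The growth condition is needed only along overlapping families, and it is sharp for our construction (Theorem~\ref{thm:sharp}).
\item With no growth condition, we find a DAG scoring at least as well as the true one in time $np^{O(w+1)}$ (Theorem~\ref{thm:search}). This is polynomial for bounded treewidth and $n\exp\{O(\sqrt p\log p)\}$ for planar networks.
\end{enumerate}
All three follow from one inequality, Lemma~\ref{lem:local}. Edges across a cut create mutual information in proportion to their number, and this information must be accounted for by interactions that remain visible. An edge can be cancelled, but only by further edges that cross the same cut.

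Section~\ref{sec:background} gives the setting. Section~\ref{sec:partition} treats cuts, including an identifiability result for networks with hubs, and Section~\ref{sec:hybrid} develops the two restrictions. Proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

Let $\G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,p\}$, $p\ge2$. Node $i$ has parents $\Pi_i$ and \emph{family} $F_i=\Pi_i\cup\{i\}$, of which $i$ is the \emph{head}. We say that $\G$ \emph{represents} a distribution $P$ of discrete variables $X_1,\dots,X_p$ if
\[
P(x)=\prod_{i=1}^p f_i(x_i\mid x_{\Pi_i})
\]
for conditional probability tables $f_i$. The \emph{degree} and \emph{treewidth} of $\G$ are the maximum degree and treewidth of its skeleton. An edge or family \emph{crosses} $B\subseteq V$ if it meets both $B$ and $V\setminus B$. We write $e_\G(B)$ for the number of edges of a graph $\G$ that cross $B$.

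The data $\D$ consist of $n$ independent samples from $P$. A decomposable score has the form $\phi(\G,\D)=\sum_i\phi_i(\Pi_i)$. We use the maximized log-likelihood or the Bayesian information criterion (BIC). Mutual information is denoted by $I$, and logarithms are natural.

\subsection{Regular Networks}

\begin{definition}[Regularity]
A DAG $\G$ representing $P$ is \emph{$(\delta,\theta)$-regular} for $P$, where $0<\delta\le1/2$ and $0<\theta\le1$, if
\begin{enumerate}
\item[(a)] every entry of every table is at least $\delta$; and
\item[(b)] for every edge $u\to i$, some two configurations of $\Pi_i$ that differ only at $u$ give rows of $f_i$ at total variation distance at least $\theta$.
\end{enumerate}
\end{definition}

If $P$ is strictly positive, any DAG that represents it and has no superfluous edge is regular for some $\delta$ and $\theta$. We hold these constants and a degree bound $d\ge1$ fixed as $p$ grows. Several inequivalent DAGs may be regular for the same $P$, and our results apply to each of them.

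\subsection{Cancellation}

Standard restrictions can fail completely on regular networks. For $y,z\in\{-1,1\}$, we have $\cosh(ay+bz)=\cosh a\cosh b\,(1+yz\tanh a\tanh b)$, and hence
\begin{equation}\label{eq:cosh}
\log\cosh(ay+bz)=\text{constant}+cyz,\qquad \tanh c=\tanh a\tanh b.
\end{equation}
Let $X_1,X_2$ be independent uniform signs. Let $X_3,X_4$ be signs with tables proportional to $\exp\{ax_3(x_1+x_2)\}$ and $\exp\{bx_4(x_2+x_3)\}$, where $b>0$ and $\tanh a=\tanh^2b$. By \eqref{eq:cosh}, the term $x_2x_3$ cancels from $\log P$. The CIG, which joins the pairs that are dependent given all other variables, is the cycle through $1,2,4,3$. It omits the edge $2\to3$, as does any rule that discards all conditionally independent pairs.

In fact, no orientation of this cycle represents $P$. In such an orientation, the two neighbors of a sink would be independent either marginally or given the remaining node. But both diagonal pairs are positively correlated, and summing out any node creates a nonzero interaction between its neighbors.

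\subsection{The Interaction Graph}

For a configuration $x$, let $x^u$, $x^v$ and $x^{uv}$ result from substituting given new values at $u$, at $v$, and at both. Maximizing over $x$ and the new values, define
\begin{equation}\label{eq:J}
J_{uv}=\max\left|\log P(x)+\log P(x^{uv})-\log P(x^u)-\log P(x^v)\right|.
\end{equation}
The CIG consists of the pairs with $J_{uv}>0$. Each such pair lies in a family of $\G$, so the CIG has degree at most $d^2$.

\begin{definition}
A \emph{$\lambda$-interaction graph} of $P$ is an undirected graph on $V$ that contains every pair with $J_{uv}>\lambda$ and no pair with $J_{uv}=0$.
\end{definition}

Near-cancellation can make a nonzero $J_{uv}$ arbitrarily small, which is why pairs with $0<J_{uv}\le\lambda$ are left undecided. Algorithm~\ref{alg:graph} obtains such a graph by exhaustive neighborhood search, a standard method for Markov networks \citep{abbeel2006,bresler2013}.

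\begin{algorithm}[h]
\caption{\texttt{interaction-graph}$(\D,d,\lambda)$}\label{alg:graph}
\begin{algorithmic}[1]
\ForAll{$u\in V$}
\State choose $S_u\subseteq V\setminus\{u\}$, $|S_u|\le d^2$, maximizing the empirical information $\hat I(X_u;X_{S_u})$
\State form the empirical table $\hat P(x_u\mid x_{S_u})$; if a count is zero, return the empty graph
\State for $v\ne u$, compute $\hat J_{uv}$ from \eqref{eq:J} with this table in place of $P$
\EndFor
\State return the graph joining $u$ and $v$ whenever $\max(\hat J_{uv},\hat J_{vu})>\lambda/2$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:estimate}
Suppose that $P$ has a $(\delta,\theta)$-regular DAG of degree at most $d$, and let $\lambda>0$ and $\alpha\in(0,1)$. There is $C=C(d,\delta,\lambda)$ such that, if $n\ge C\log(p/\alpha)$, Algorithm~\ref{alg:graph} returns a $\lambda$-interaction graph with probability at least $1-\alpha$. It takes time $O(np^{d^2+1})$.
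\end{lemma}

\section{Partitioning without Faithfulness}\label{sec:partition}

Although an interaction graph may omit true edges, it measures the quality of every partition correctly up to a constant factor. Throughout, we use the constants
\begin{equation}\label{eq:constants}
\Lambda=\log(1/\delta),\qquad \gamma=\delta^{2d}\theta^2,\qquad \lambda_0=\gamma/d^2,\qquad \Gamma=2(d+1)\Lambda/\gamma.
\end{equation}

\subsection{Estimating Every Cut}

We state the central inequality for a split of an arbitrary region of the network.

\begin{lemma}\label{lem:local}
Let $\G$ be $(\delta,\theta)$-regular for $P$ with degree at most $d$, and let $\HH$ be a $\lambda_0$-interaction graph of $P$. Let $B,B'\subseteq V$ be disjoint. Among the families that meet both $B$ and $B'$, let $m_{\rm in}$ count those contained in $B\cup B'$, and let $m_{\rm out}$ count the others. If $\HH$ has $e$ edges between $B$ and $B'$, then
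\[
m_{\rm in}\le\Gamma\,(m_{\rm out}+e).
\]
\end{lemma}

The proof bounds a mutual information from both sides. The upper bound is an area law of the kind known for Gibbs distributions \citep{wolf2008}. The lower bound uses the topological order, along which the contributions of the edges are nonnegative and cannot cancel. Taking the region to be all of $V$ gives the following.

\begin{theorem}\label{thm:cut}
Let $\G$ be $(\delta,\theta)$-regular for $P$ with degree at most $d$, and let $\HH$ be a $\lambda_0$-interaction graph of $P$. For every $B\subseteq V$, at most $\Gamma e_\HH(B)$ families of $\G$ cross $B$, and
\[
d^{-2}\,e_\HH(B)\le e_\G(B)\le d\,\Gamma\,e_\HH(B).
\]
\end{theorem}

Summing over clusters extends the comparison to partitions with any number of clusters. It holds for all partitions on the single event of Lemma~\ref{lem:estimate}, so the partition may be chosen from the same data. In particular, a partition that approximately minimizes the number of cut edges of $\HH$, under any constraints on cluster sizes, also does so for the unknown DAG.

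\subsection{Networks with Hubs}

A node with many children can transmit no more than its own entropy, so without a degree bound information cannot count edges. It does count the transmitting nodes. Let $t_\G(B)$ be the number of nodes, on either side of the cut $(B,V\setminus B)$, that have a child on the other side.

\begin{theorem}\label{thm:hub}
Let $\G$ be $(\delta,\theta)$-regular for $P$, with at most $k$ parents per node and any number of children. There is $c=c(k,\delta,\theta)>0$ such that, for every $B\subseteq V$,
\[
c\,t_\G(B)\le I(X_B;X_{V\setminus B})\le\Lambda\,t_\G(B).
\]
\end{theorem}

Hence all such DAGs for $P$ agree on $t_\G(B)$ up to a constant factor, even when their skeletons differ. This is a population statement; our algorithms use the degree bound.

\section{Sound Hybrid Structure Learning}\label{sec:hybrid}

We call a restriction of the search space \emph{sound} if it retains the true DAG. We give two sound restrictions, one on edges and one on cuts.

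\subsection{Sparse Candidates}

An edge can be cancelled only by another family that contains both endpoints. The edges of that family may be cancelled in turn, which motivates the following definition.

\begin{definition}[Cascade]
The \emph{cascade} of an edge $u\to v$ of $\G$ is the sequence of node sets
\[
K_0=F_v,\qquad K_{t+1}=K_t\cup\bigcup\{F_i:|F_i\cap K_t|\ge2\}.
\]
We say that $\G$ has \emph{cascade growth} at most $g$ if $|K_t|\le g(t)$ for every edge and every $t$. The function $g$ is \emph{subexponential} if $\liminf_{t\to\infty}g(t)^{1/t}=1$.
\end{definition}

Cascades depend only on the graph. Since $K_t$ lies within distance $2t+1$ of $v$, cascade growth is subexponential whenever the balls of the skeleton grow subexponentially. This includes networks on a lattice of fixed dimension with edges of bounded length, such as spatial and spatio-temporal models. The cascade condition is weaker than the condition on balls. For example, if the skeleton has no cycle of length three or four, then $K_t=K_0$ for all $t$.

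\begin{theorem}\label{thm:edge}
Fix $d,\delta,\theta$ and a subexponential $g$. Choose $T$ with $g(T)<(1+1/\Gamma)^T$, and put $L=\lfloor g(T)\rfloor$. Let $\G$ be $(\delta,\theta)$-regular for $P$, with degree at most $d$ and cascade growth at most $g$. Then the endpoints of every edge of $\G$ are within distance $L$ in every $\lambda_0$-interaction graph of $P$.

Consequently, $O(\log(p/\alpha))$ samples and polynomial time suffice to compute a candidate graph that, with probability at least $1-\alpha$, has degree at most $Ld^{2L}$ and contains every edge of $\G$.
\end{theorem}

The candidate graph joins the pairs within distance $L$ in the output of Algorithm~\ref{alg:graph}. It can replace the constraint-based phase of any method in the generalized sparse candidate framework of \citet{huang2021}.

The conclusion has the same form as the distance bound of \citet{jahn2026}, but here arbitrarily large connected sets of edges may be cancelled. For well-conditioned Gaussian models, related locality follows from the decay of inverses of sparse matrices \citep{demko1984}. We assume no decay of correlations. Instead, we iterate Lemma~\ref{lem:local} along the cascade, in the manner of the hole-filling argument of \citet{widman1971}, to show that a hidden edge must be supported by exponentially many others. The next result shows that such support can exist at any exponential rate.

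\begin{theorem}\label{thm:sharp}
For every $\beta>1$ there are $\delta,\theta,c>0$ with the following property. For every $L$, some binary $(\delta,\theta)$-regular network of degree at most $8$ and cascade growth at most $c\beta^t$ has an edge whose endpoints are at distance greater than $L$ in the CIG.
\end{theorem}

\begin{remark}
A bound on the in-degree alone does not give a sparse sound candidate graph. Let $Y$ be a uniform bit, and let $X_1,\dots,X_{p-1}$ be copies of $Y$ flipped independently with probability $1/4$. For any $i\ne j$, take the edges $X_i\to X_j$, $X_i\to Y\leftarrow X_j$, and $Y\to X_l$ for all other $l$. This DAG represents the distribution and is $(1/10,1/4)$-regular. Its cascades have at most three nodes. A candidate graph that is sound for all of these DAGs must be complete.
\end{remark}

\subsection{Cut-Restricted Search}

Theorem~\ref{thm:cut} provides a restriction that is sound at any growth rate. A \emph{hierarchy} $\T$ is a rooted binary tree of clusters, with root $V$ and singleton leaves, in which every nonleaf cluster is the disjoint union of its two children. We allow an edge between any two nodes, but limit the number of families that cross each cluster. The best DAG under this restriction can be found exactly by dynamic programming (Algorithm~\ref{alg:search}). The program resembles that of \citet{ordyniak2013}, except that no candidate graph is given, so its states must also name the crossing families.

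\begin{algorithm}[h]
\caption{\texttt{cut-restricted-search}$(\D,d,\delta,\theta)$}\label{alg:search}
\begin{algorithmic}[1]
\State $\HH\gets\texttt{interaction-graph}(\D,d,\lambda_0)$
\State build a hierarchy $\T$ from a tree decomposition of $\HH$ (Appendix~\ref{sec:searchproof})
\State $q\gets\lfloor\Gamma\max_{B\in\T}e_\HH(B)\rfloor$
\State return a highest-scoring DAG $\hat\G$ among those with at most $d$ parents per node and at most $q$ families crossing each $B\in\T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:search}
Let $\G$ be $(\delta,\theta)$-regular for $P$, with degree at most $d$ and treewidth $w$. If $n\ge C\log(p/\alpha)$, then with probability at least $1-\alpha$, Algorithm~\ref{alg:search} stops in time $np^{O(w+1)}$ and
\[
\phi(\hat\G,\D)\ge\phi(\G,\D).
\]
The constants depend only on $d$, $\delta$ and $\theta$. The algorithm is not given $w$.
\end{theorem}

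Graphs that exclude a fixed minor, including planar graphs, have treewidth $O(\sqrt p)$ \citep{alon1990}. For such networks the time is $n\exp\{O(\sqrt p\log p)\}$.

Logarithmically many samples make the restrictions sound. Accurate estimation within them may take more, and the usual properties of the scores then apply.

\begin{corollary}\label{cor:consistent}
Let $\hat\G$ be the output of Algorithm~\ref{alg:search} under the conditions of Theorem~\ref{thm:search}. Alternatively, under the conditions of Theorem~\ref{thm:edge}, let it be a highest-scoring DAG of in-degree at most $d$ within the candidate graph.
\begin{enumerate}
\item[(a)] For the log-likelihood score and $\varepsilon\in(0,1]$, a sample of size $O(p^2\varepsilon^{-2}\log(p/\alpha))$ ensures, with probability at least $1-\alpha$, that $\hat\G$ represents a distribution $P'$ with $\mathrm{KL}(P\,\|\,P')\le\varepsilon$.
\item[(b)] For BIC and fixed $P$, with probability tending to one as $n\to\infty$, the DAG $\hat\G$ represents $P$ with no more parameters than $\G$. In particular, if the equivalence class of $\G$ is the unique one representing $P$ with the fewest parameters, it is recovered consistently.
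\end{enumerate}
\end{corollary}

\section{Discussion}

For regular networks of bounded degree, faithfulness is not needed to judge a partition or to restrict the search soundly. Cancellation can remove an edge from the CIG, but it changes the size of each cut by at most a constant factor. It can leave the endpoints of an edge far apart only if that edge has an exponentially growing cascade.

The results have limits. The constant $\Gamma$ is exponential in $d$ and enters both the candidate degree and the exponent of the search, so the algorithms are not practical with their worst-case settings. Every edge must have strength at least $\theta$, and tables with zeros are excluded. Our partitions are built from conditional interactions, and we prove nothing about the pairwise clustering used by \citet{huang2021} or about greedy search within the restrictions.

One question remains open. Theorem~\ref{thm:sharp} rules out candidate graphs defined by a fixed distance in the CIG, but not other constructions. We do not know whether a sound candidate graph with $O(p)$ edges can be found for every regular network of bounded degree.

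\appendix
\section{Proofs}\label{sec:proofs}

Number the nodes in a topological order of $\G$, and write $B_{<i}=\{j\in B:j<i\}$. Each variable has at most $1/\delta$ states, so its entropy is at most $\Lambda$. We use four elementary facts, the first two for any network with table entries at least $\delta$.

\begin{enumerate}
\item[(F1)] Given any set of earlier variables, each value of $X_i$ has probability at least $\delta$, since this probability is an average of table entries. Hence every configuration of $m$ variables has probability at least $\delta^m$.
\item[(F2)] If $u$ has at most $d$ children, then $P(x_u\mid x_{-u})\ge\delta^{d+1}$. Indeed, this probability is proportional to the product of the tables of $u$ and its children. The product is at least $\delta^{d+1}$, and its sum over $x_u$ is at most one.
\item[(F3)] Suppose that two values of $U$ each have probability at least $\omega$, and that the corresponding conditional laws of $Y$ are at total variation distance at least $\theta$. Then $I(U;Y)\ge\omega\theta^2$. To see this, let $t,t'$ be the distances of those laws from the marginal law of $Y$. Pinsker's inequality gives $I(U;Y)\ge2\omega(t^2+t'^2)\ge\omega(t+t')^2$.
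\item[(F4)] For disjoint $B,B'$, expanding $H(X_B)+H(X_{B'})-H(X_{B\cup B'})$ by the chain rule gives
\[
I(X_B;X_{B'})=\sum_{i\in B}I(X_i;X_{B'_{<i}}\mid X_{B_{<i}})+\sum_{i\in B'}I(X_i;X_{B_{<i}}\mid X_{B'_{<i}}).
\]
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:estimate}}

\begin{proof}
There are at most $(1+p/\delta)^{d^2+1}$ configurations of sets of at most $d^2+1$ variables. Fix $\epsilon>0$. By Hoeffding's inequality and a union bound, $O(\epsilon^{-2}\log(p/\alpha))$ samples estimate all their probabilities to within $\epsilon$, with probability at least $1-\alpha$. Assume that this event holds. By uniform continuity, every information computed by the algorithm has error at most some $\eta=\eta(\epsilon,d,\delta)$ that tends to zero with $\epsilon$.

Let $M$ be the set of nodes other than $u$ that share a family with $u$. Then $|M|\le d^2$ and $P(x_u\mid x_{-u})=P(x_u\mid x_M)$. The choice of $S_u$ gives
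\[
I(X_u;X_M\mid X_{S_u})=I(X_u;X_M)-I(X_u;X_{S_u})\le2\eta.
\]
Every configuration of $M\cup S_u$ has probability at least $\delta^{2d^2}$. Pinsker's inequality therefore gives, for all $x$,
\[
|P(x_u\mid x_{-u})-P(x_u\mid x_{S_u})|\le\delta^{-d^2}\sqrt\eta.
\]
Both conditional probabilities are at least $\delta^{d+1}$ by (F2), and the cells of $(X_u,X_{S_u})$ have probability at least $\delta^{d^2+1}$ by (F1). So, for a small enough $\epsilon=\epsilon(d,\delta,\lambda)$, no count is zero and
\[
|\log\hat P(x_u\mid x_{S_u})-\log P(x_u\mid x_{-u})|\le\lambda/8\quad\text{for all }u,x.
\]
Replacing $P(x)$ by $P(x_u\mid x_{-u})$ does not change \eqref{eq:J}. Thus $|\hat J_{uv}-J_{uv}|\le\lambda/2$ for all ordered pairs, and the output is a $\lambda$-interaction graph. The time is dominated by the $O(p^{d^2+1})$ information evaluations.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:local} and Theorem~\ref{thm:cut}}

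\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $K=B\cup B'$ and fix any configuration $x^\circ$ of $V\setminus K$. With the variables outside $K$ held at $x^\circ$, define
\[
Q(x_K)=\prod_{i\in K}f_i(x_i\mid x_{\Pi_i}).
\]
This is a Bayesian network on $K$ with degree at most $d$ and table entries at least $\delta$. We bound $I_Q=I_Q(X_B;X_{B'})$ from both sides.

\emph{Lower bound.} Suppose that $F_i\subseteq K$ meets both $B$ and $B'$. Then $i$ has a parent $u$ on the opposite side. By the chain rule, the term of $i$ in (F4) is at least
\begin{equation}\label{eq:term}
I_Q(X_i;X_u\mid X_{K_{<i}\setminus\{u\}}).
\end{equation}
By (F1), with probability at least $\delta^{d-1}$ the other parents of $i$ take the values that witness condition (b) for $u\to i$. The marginal of $Q$ on $K_{<i}$ is a Bayesian network with the same tables. By (F2), each value of $X_u$ has probability at least $\delta^{d+1}$ given the rest of $K_{<i}$. Hence (F3) bounds \eqref{eq:term} below by $\delta^{d-1}\delta^{d+1}\theta^2=\gamma$. The other terms of (F4) are nonnegative, so
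\begin{equation}\label{eq:lower}
I_Q\ge\gamma\,m_{\rm in}.
\end{equation}

\emph{Upper bound.} For a function $h$ of $x_K$, configurations $y,y'$ of $B$, and configurations $z,z'$ of $B'$, put
\[
\Delta h=h(y,z)+h(y',z')-h(y,z')-h(y',z).
\]
Let $\bar Q$ be the product of the marginals of $Q$ on $B$ and $B'$. The function $\log\bar Q$ has the same expectation under $Q$ and $\bar Q$. Therefore
\begin{equation}\label{eq:sym}
I_Q\le\mathrm{KL}(Q\,\|\,\bar Q)+\mathrm{KL}(\bar Q\,\|\,Q)
=\mathbb E_Q\log Q-\mathbb E_{\bar Q}\log Q=\tfrac12\,\mathbb E\,\Delta\log Q,
\end{equation}
where $(y,z)$ and $(y',z')$ are independent draws from $Q$. Now
\[
\log Q(x_K)=\log P(x_K,x^\circ)-\sum_{i\notin K}\log f_i.
\]
We have $\Delta\log f_i=0$ unless $F_i$ meets both $B$ and $B'$, and always $|\Delta\log f_i|\le2\Lambda$. So the sum contributes at most $2\Lambda m_{\rm out}$ to $|\Delta\log Q|$.

For the first term, change $y$ to $y'$ and $z$ to $z'$ one coordinate at a time. This writes $\Delta\log P$ as a double telescoping sum of differences of the form \eqref{eq:J}, whence
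\[
|\Delta\log P|\le\sum_{u\in B,\,v\in B'}J_{uv}.
\]
A node lies in at most $d+1$ families, so $J_{uv}\le2(d+1)\Lambda$. We use this bound for the $e$ pairs in $\HH$. Every other pair has $J_{uv}\le\lambda_0$, with $J_{uv}=0$ unless the pair lies in a family. Each of the $m_{\rm in}+m_{\rm out}$ relevant families contains at most $(d+1)^2/4\le d^2$ pairs from $B\times B'$. Since $\lambda_0d^2=\gamma$, inequality \eqref{eq:sym} gives
\[
I_Q\le\Lambda m_{\rm out}+(d+1)\Lambda e+\tfrac{\gamma}{2}(m_{\rm in}+m_{\rm out}).
\]
Combining this with \eqref{eq:lower} and $\gamma/2\le d\Lambda$ yields $\frac\gamma2m_{\rm in}\le(d+1)\Lambda(m_{\rm out}+e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Let $m$ be the number of families crossing $B$. Lemma~\ref{lem:local} with $B'=V\setminus B$ has $m_{\rm out}=0$, so $m\le\Gamma e_\HH(B)$. A family crosses $B$ exactly when an edge into its head does, so $m\le e_\G(B)\le dm$. Each crossing edge of $\HH$ lies in a crossing family, so $e_\HH(B)\le d^2m$. These inequalities give the result.
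\end{proof}

\subsection{Proof of Theorem~\ref{thm:hub}}

\begin{proof}
Write $B'=V\setminus B$ and $I^*=I(X_B;X_{B'})$. Let $Z$ be the set of nodes counted by $t_\G(B)$. Once $X_Z$ is fixed, each table involves free variables from only one side. Thus $I(X_B;X_{B'}\mid X_Z)=0$, and $I^*\le H(X_Z)\le\Lambda|Z|$.

For the lower bound, we collect $Z\cap B$ in $k$ rounds. Set $Z_0=\emptyset$. To form $Z_{j+1}$, add to $Z_j$ the last parent in $B\setminus Z_j$ of each node of $B'$ that has such a parent. Then $Z_k=Z\cap B$.

Fix a round $j$. For each $u\in Z_{j+1}\setminus Z_j$, choose a node $i=i(u)\in B'$ that contributed $u$. These nodes are distinct. Put
\[
W=B_{<u}\cup(Z_j\cup B')_{<i},\qquad
a_u=I(X_i;X_u\mid X_W),\qquad b_u=I(X_u;X_W\mid X_{B_{<u}}).
\]
The set $W$ precedes $i$, omits $u$, and contains all other parents of $i$. By the chain rule, $a_u$ is at most the term of $i$ in (F4), so $\sum_ua_u\le I^*$. Also,
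\[
\sum_ub_u\le\sum_{u\in B}I(X_u;X_{B'\cup Z_j}\mid X_{B_{<u}})
=I(X_B;X_{B'\cup Z_j})\le I^*+\Lambda|Z_j|.
\]

We next bound $a_u+b_u$ below. Both terms are averages over $x_W$ of nonnegative quantities. For $b_u$, that quantity is the divergence of $P(X_u\mid x_W)$ from $P(X_u\mid x_{B_{<u}})$. With probability at least $\delta^{k-1}$, the configuration $x_W$ gives the other parents of $i$ the values that witness condition (b). Fix such an $x_W$, and consider the two witnessing values of $X_u$.

If both have probability at least $\delta/2$ given $x_W$, the quantity for $a_u$ is at least $\delta\theta^2/2$ by (F3). Otherwise, one of them has probability below $\delta/2$ given $x_W$, but at least $\delta$ given $x_{B_{<u}}$ by (F1). The quantity for $b_u$ is then at least $\delta^2/2$ by Pinsker's inequality. Hence $a_u+b_u\ge\gamma'$, where $\gamma'=\delta^{k+1}\theta^2/2$.

Summing over $u$ gives $\gamma'(|Z_{j+1}|-|Z_j|)\le2I^*+\Lambda|Z_j|$. So $|Z_j|+2I^*/\Lambda$ grows by a factor of at most $1+\Lambda/\gamma'$ per round. The same argument applies to $Z\cap B'$, and therefore
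\[
|Z|\le\frac4\Lambda\left(1+\frac{\Lambda}{\gamma'}\right)^kI^*.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:edge}}

\begin{proof}
Let $(K_t)$ be the cascade of $u\to v$. We claim that $u$ and $v$ are connected in the subgraph of $\HH$ induced by $K_T$. Suppose not. Let $B$ be the component of $u$ in that subgraph, and put $B'=K_T\setminus B$. For $t\le T$, let $m_t$ count the families that are contained in $K_t$ and meet both $B$ and $B'$. The family $F_v$ shows that $m_0\ge1$.

For $t<T$, apply Lemma~\ref{lem:local} to $B\cap K_t$ and $B'\cap K_t$. Here $e=0$ and $m_{\rm in}=m_t$. A family counted by $m_{\rm out}$ has at least two nodes in $K_t$, so it is contained in $K_{t+1}$. It is not contained in $K_t$, and hence $m_{\rm out}\le m_{t+1}-m_t$. The lemma gives $m_{t+1}\ge(1+1/\Gamma)m_t$. Each family counted by $m_T$ has its head in $K_T$, so
\[
g(T)\ge|K_T|\ge m_T\ge(1+1/\Gamma)^T,
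\]
contrary to the choice of $T$. This proves the claim, and the distance between $u$ and $v$ is less than $|K_T|\le L$.

The last assertion follows from Lemma~\ref{lem:estimate} with $\lambda=\lambda_0$, because $\HH$ has degree at most $d^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Choose a positive integer $\ell$ with $4^{1/\ell}\le\beta$. Consider a rooted tree of depth $h$ in which a node at depth $s<h$ has $r_s$ children, where $r_s=2$ if $s\equiv\ell-1\pmod\ell$ and $r_s=1$ otherwise. Let $\G$ have an edge into each node from its tree parent and its tree grandparent, whenever these exist. Its degree is at most $8$.

Put $a_s=1+(s\bmod\ell)/\ell$, so that $0<a_s/r_s<a_{s+1}$. Set $b_1=0$, and for $s\ge1$ define $b_{s+1}\in(0,\infty)$ by
\[
\tanh a_{s+1}\tanh b_{s+1}=\tanh(a_s/r_s).
\]
The variables are signs, and the root is uniform. A node at depth $s\ge1$ takes value $x$ with probability proportional to $\exp\{x(a_sy+b_sz)\}$, where $y$ and $z$ are the values of its tree parent and grandparent. The coefficients on the edges range over a finite set of positive numbers determined by $\ell$. So the network is regular with constants independent of $h$.

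By \eqref{eq:cosh}, $\log P$ is a quadratic polynomial. Consider a node at depth $s$, where $1\le s<h$, together with its tree parent. The coefficient of their product receives $a_s$ from the node's own table, and $-a_s/r_s$ from the normalizer of each of its $r_s$ tree children. The total is zero. Thus every edge of the CIG joins depths that differ by two, except for those joining a leaf to its tree parent. A path from the root to a node at depth one must change parity, so it must reach a leaf. Its length is at least $h/2$, which exceeds $L$ for large $h$.

It remains to bound the cascades. Families have diameter at most two in the tree, so $K_t$ lies in a tree ball of radius $2t+2$. Branching nodes on any path are at least $\ell$ apart, so at most $3\cdot2^{\lceil s/\ell\rceil}$ nodes lie at tree distance $s$ from a given node. Summing over $s\le2t+2$ gives $|K_t|\le c\,4^{t/\ell}\le c\beta^t$, with $c$ depending only on $\ell$.
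\end{proof}

\subsection{Proofs of Theorem~\ref{thm:search} and Corollary~\ref{cor:consistent}}\label{sec:searchproof}

We use the following result of \citet{korhonen2021}. Given a graph on $p$ nodes and an integer $t$, one can in time $2^{O(t)}p$ either find a tree decomposition of width at most $2t+1$ or determine that the treewidth exceeds $t$.

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Work on the event of Lemma~\ref{lem:estimate} with $\lambda=\lambda_0$. By Theorem~\ref{thm:cut}, $\G$ belongs to the class searched in the last step, whatever the hierarchy. This proves the score inequality. We must construct a hierarchy with $q=O(w+1)$ and carry out the last step in the stated time.

\emph{The hierarchy.} Take a width-$w$ tree decomposition of the skeleton of $\G$, and replace each node in each bag by its family. The bags now containing a node $u$ are those that originally contained $u$ or one of its children, and these form a connected subtree. Every edge of $\HH$ lies in a family. So we obtain a tree decomposition of $\HH$ with bags of size at most $(d+1)(w+1)$. By trying $t=0,1,\dots$, the algorithm can therefore find one with bags of size at most $2(d+1)(w+1)$.

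Root this decomposition and assign each node to the highest bag containing it. Process the bags upward. At a bag $U$, merge the nonempty clusters of its child bags one at a time, and then merge in the nodes assigned to $U$ one at a time. This defines $\T$.

Let $B$ be a cluster formed at $U$, and let $uv$ be an edge of $\HH$ with $u\in B$ and $v\notin B$. If $u\notin U$, all bags containing $u$ lie in the subtree of one child of $U$, whose assigned nodes are all in $B$. The node $v$ occurs in this subtree but is not assigned within it, so $v\in U$. Thus every edge crossing $B$ meets $U$, and $e_\HH(B)\le2d^2(d+1)(w+1)$. Singletons satisfy the same bound. Hence $q=O(w+1)$.

\emph{The dynamic program.} The \emph{parts} of a nonleaf cluster $B$ are its two children and $V\setminus B$. The parts of a leaf $B$ are $B$ and $V\setminus B$. A \emph{proposed family} is a head $i$ with a nonempty set $S\subseteq V\setminus\{i\}$ of at most $d$ parents. It is \emph{active} at $B$ if it meets at least two parts of $B$. A \emph{state} at $B$ consists of
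\begin{enumerate}
\item[(i)] a set of proposed families active at $B$, with distinct heads, of which at most $q$ cross each part; and
\item[(ii)] a linear order of the nodes in these families that puts each head after its parents.
\end{enumerate}
The states at $B$ and at its parent cluster \emph{agree} if they contain the same families crossing $B$ and order the nodes of those families in the same way. A state at the leaf $\{i\}$ has value $\phi_i(S)$ if it contains a family with head $i$ and parents $S$, and value $\phi_i(\emptyset)$ if it has no family with head $i$. All other states have value zero.

A state has at most $3q$ families, so there are $p^{O(d(q+1))}$ states at each cluster. An agreeing assignment of largest total value can be found by the usual recursion on the tree, in time $p^{O(d(q+1))}$ once the $O(p^{d+1})$ local scores are known. Every DAG in the class gives an agreeing assignment whose value is its score: take its active families at each cluster, ordered by one fixed topological order.

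Conversely, consider an agreeing assignment. The clusters at which a proposed family is active form the smallest subtree of $\T$ containing the leaves of its nodes. The family crosses the lower cluster of each edge of that subtree. By agreement, it belongs either to all of these states or to none; in the first case, call it \emph{chosen}. Each chosen family occurs at the leaf of its head, so chosen families have distinct heads. They define a directed graph whose score is the total value, and at most $q$ of them cross any cluster.

To prove acyclicity, note that the clusters whose states contain a node $u$ form a connected subtree, being a union of subtrees through $\{u\}$. Suppose that $u$ occurs in the states at both $B$ and its parent. If $u\in B$, a family containing $u$ and active at the parent crosses $B$. If $u\notin B$, a family containing $u$ and active at $B$ crosses $B$. So adjacent states order all their common nodes in the same way.

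Two linear orders that agree on their common elements have a common extension. We may therefore combine the orders one at a time from the root downward, since each new state meets the earlier ones only in nodes of its parent's state. The resulting order puts every head after its parents. The directed graph is thus a DAG in the class, and the program is exact.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consistent}]
In both cases, $\phi(\hat\G,\D)\ge\phi(\G,\D)$ on the event of Lemma~\ref{lem:estimate}.

(a) Let $\hat\Pi_i$ denote the parents in $\hat\G$, and put $P'(x)=\prod_iP(x_i\mid x_{\hat\Pi_i})$. Since $\G$ represents $P$,
\[
\mathrm{KL}(P\,\|\,P')=\sum_i\left\{I(X_i;X_{\Pi_i})-I(X_i;X_{\hat\Pi_i})\right\}.
\]
The score inequality says that the empirical version of this sum is nonpositive. It therefore suffices to estimate every information with at most $d$ parents to within $\varepsilon/(2p)$. The relevant cells have probability at least $\delta^{d+1}$, so these informations are Lipschitz in the cell probabilities near their true values. Hoeffding's inequality and a union bound give the stated sample size.

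(b) There are finitely many DAGs. If a DAG does not represent $P$, its log-likelihood falls below that of $\G$ by an amount linear in $n$, with probability tending to one. If it does represent $P$, its maximized log-likelihood lies between the log-likelihoods of $P$ and of the empirical distribution. These differ by $O_P(1)$, because $P$ is a fixed positive distribution on a finite set. Such a DAG therefore loses to $\G$ through the BIC penalty whenever it has more parameters. The event of Lemma~\ref{lem:estimate} has probability tending to one, and the result follows.
\end{proof}

\end{document}
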